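\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{From Individual Sample Mutual Information to Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The individual sample mutual information (ISMI) bound controls the generalization error of an algorithm through the information that its output carries about each training sample. This paper asks which problems have an accurate algorithm whose ISMI bound is non-vacuous under every data distribution. For estimating a mean in an arbitrary norm, which includes answering any family of statistical queries, the answer is shown to be differential privacy. Every such estimator can be converted into a private one with polynomially more samples and logarithmically larger error, with no dependence on the dimension or the domain size, and a converse also holds. For prediction, the answer is different. An arbitrary algorithm with a non-vacuous ISMI bound on $n$ samples can be made private using $e^{O(n^2)}$ samples, and a multiclass learning problem is constructed for which $e^{\Omega(n^2)}$ samples are necessary.
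\end{abstract}

\section{Introduction}

Information-theoretic generalization bounds \cite{russo,xu} say that an algorithm cannot overfit if its output reveals little about its training data. Two older explanations of generalization, short description length and differential privacy \cite{dmns}, can be viewed as special ways of revealing little \cite{dfhprr}. The hope has been that mutual information is a much more permissive requirement, and so explains generalization in problems where privacy is out of reach.

Bu, Zou and Veeravalli \cite{bzv} relaxed the requirement further. They showed that it suffices for the output to reveal little about each sample separately, and they gave algorithms, starting with the Gaussian sample mean, for which their bound is small although the information about the whole dataset is infinite. Such examples compare bounds on a fixed algorithm and a fixed distribution. They do not say which \emph{problems} can be solved under the relaxed requirement, or with how many samples. That is the question studied here.

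We consider an instance space $\cZ$ and an output space $\cW$. Both are finite, but none of our conversions has a cost that depends on their sizes. A dataset $S=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from an unknown distribution $\mu$, and an algorithm $A$ outputs $W$ with distribution $A(S)=A(\cdot|S)$. For a loss $\ell:\cW\times\cZ\to[0,1]$, the population risk is $L_\mu(w)\triangleq\E_{Z\sim\mu}[\ell(w,Z)]$, and $L_S(w)$ is the average loss on $S$. A \emph{statistical task} assigns to each $\mu$ a set $\cG(\mu)\subseteq\cW$ of acceptable outputs. An algorithm \emph{solves it with confidence $p$} if $\Prob(W\in\cG(\mu))\ge p$ for every $\mu$.

\subsection*{Main Contributions and Related Works}

Our starting point is the ISMI bound for bounded losses.

\begin{lemma}[{\cite[Propositions 1 and 2]{bzv}}]\label{lem:bzv}
For every loss with values in $[0,1]$,
\begin{equation}\label{eq:ismi}
\big|\E[L_\mu(W)-L_S(W)]\big|\le\frac1n\sum_{i=1}^n\sqrt{\frac{I(W;Z_i)}{2}}.
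\end{equation}
Moreover, $\sum_iI(W;Z_i)\le I(W;S)$, so the right side is at most the bound $\sqrt{I(W;S)/(2n)}$ of \cite{xu}.
\end{lemma}

Let $\Gamma(A)$ be the supremum over $\mu$ of the right side of \eqref{eq:ismi}, and let
\begin{equation}\label{eq:J}
J(A)\triangleq\sup_\mu\sum_{i=1}^nI(W;Z_i)\le 2n^2\,\Gamma(A)^2 .
\end{equation}
A non-vacuous bound, say $\Gamma(A)\le1/10$, is a weak guarantee. It holds only on average, and it allows the algorithm to publish on the order of $n^2$ bits of one sample. We prove three results about it.

\begin{enumerate}
\item \emph{Any task.} An algorithm $A$ can be made differentially private using $O(n^3e^{O(J(A))})$ samples (Theorem~\ref{thm:general}).
\item \emph{Estimation.} If $A$ estimates a mean in an arbitrary norm, then $\mathrm{poly}(n,J(A))$ samples suffice, and the error grows by a factor $O(\log(n+J(A)))$ (Theorem~\ref{thm:main}). Up to this factor in the error, a non-vacuous ISMI bound and differential privacy therefore have polynomially equivalent sample complexities, in every geometry (Corollary~\ref{cor:equiv}). This is our main result.
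\item \emph{Prediction.} The exponential cost in the first result is necessary for multiclass classification. There is a family of problems, indexed by $k$, for which a non-vacuous ISMI bound takes $\Theta(\sqrt k)$ samples, a non-vacuous bound from \cite{xu} takes $\Theta(k)$ samples, and privacy takes $e^{\Theta(k)}$ samples (Theorem~\ref{thm:sep}).
\end{enumerate}

The closest earlier results are of three kinds. First, for binary classification, learnability with small $I(W;S)$ and private learnability are both equivalent to finite Littlestone dimension; see \cite{bassily,livnimoran,pradeep} and the summary in \cite{zoo}. This equivalence is qualitative, and the passage from information to privacy goes through Ramsey's theorem. Second, privacy is polynomially equivalent to replicability and related notions \cite{stable,kalavasis}. These notions require the output distribution to be nearly the same on independent datasets, which is far stronger than a bound of $\mathrm{poly}(n)$ nats. Third, fingerprinting arguments from privacy have been adapted to prove information lower bounds for particular problems, such as Euclidean mean estimation \cite{livni,attias}. Information lower bounds have also been used to prove privacy lower bounds \cite{notso}. Theorem~\ref{thm:main} shows that for mean estimation \emph{every} privacy lower bound, however it is proved, yields a lower bound for the ISMI bound.

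The main new idea is to train the estimator repeatedly on its own synthetic output, along a random network, until its answer can be recovered up to a list even after many samples are erased. The tools that support this idea are known. Leave-one-out divergences were used in \cite{fs}, and resampling was used for stability in \cite{blanc,sbw}. The network follows the amplification constructions for the majority function in \cite{valiant,hmp}. Private selection from stable lists is due to \cite{gkm,ggkm}. Deletion of a fraction of the sample also plays a role in recent work on private PAC learning \cite{privpac}.

Section~\ref{sec:pre} collects these tools. Section~\ref{sec:general} treats arbitrary tasks, Section~\ref{sec:mean} proves the polynomial equivalence for mean estimation, and Section~\ref{sec:sep} gives the classification example.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $s^{-i}$ for the tuple $s$ without its $i$-th entry. Throughout, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$.

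\begin{definition}[\cite{dmns}]
An algorithm $A$ is $(\varepsilon,\delta)$-differentially private (DP) if $A(E|s)\le e^\varepsilon A(E|s')+\delta$ for all $E\subseteq\cW$ and all $s,s'$ that differ in one entry.
\end{definition}

We sample from all distributions on a finite set $\mathcal Y$ using common randomness, as in \cite{li,angel}. A \emph{seed} is a family $U=(U_y)_{y\in\mathcal Y}$ of independent standard exponential variables. For distributions $p,q$ on $\mathcal Y$ and $K>1$, let
\begin{equation*}
Y_U(p)\triangleq\argmin_y\frac{U_y}{p(y)},\quad
\Lambda_{U,K}(q)\triangleq\{y:U_y\le Kq(y)\},
\end{equation*}
where the list $\Lambda_{U,K}(q)$ is replaced by the empty set if it has more than $K^2$ elements.

\begin{lemma}\label{lem:race}
The variable $Y_U(p)$ has distribution $p$, and
\begin{align}
\Prob\big(Y_U(p)\ne Y_U(q)\big)&\le2\,\TV(p,q),\label{eq:agree}\\
\Prob\big(Y_U(p)\notin\Lambda_{U,K}(q)\big)&\le\frac{D(p\|q)+3}{\log K}.\label{eq:list}
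\end{align}
\end{lemma}

The next lemma is a form of the sparse selection procedure of \cite{gkm,ggkm}. Both lemmas are proved in Appendix~\ref{app:pre}.

\begin{lemma}\label{lem:select}
Let $\Lambda$ be a randomized map from $\cZ^N$ to subsets of $\cW$ of size at most $L$. There is an $(\varepsilon,\delta)$-DP algorithm on at most $CN\varepsilon^{-1}\log\frac{L}{\varepsilon\delta\beta}$ samples with the following property. Suppose that under $\mu$ we have $\Prob(\Lambda(S)\subseteq\cG)\ge3/4$ for a set $\cG$, and $\Prob(w^*\in\Lambda(S))\ge3/4$ for some fixed $w^*$. Then the output lies in $\cG$ with probability at least $1-\beta$.
\end{lemma}

We also use the blowing-up lemma \cite{marton}: if $\mu^{\otimes N}(E)\ge e^{-\kappa}$, then the Hamming distance $d_H(S,E)$ exceeds $\sqrt{N/2}\,(\sqrt\kappa+\sqrt u)$ with probability at most $e^{-u}$. Taking $u=3$ gives
\begin{equation}\label{eq:blow}
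\Prob\big(d_H(S,E)\le\sqrt{N(\kappa+3)}\big)\ge0.95 .
\end{equation}

\begin{definition}
The instability of an algorithm $B$ is
\begin{equation*}
\Delta(B)\triangleq\sup_\mu\sum_{w}\Var_S\Big(\sqrt{B(w|S)}\Big).
\end{equation*}
\end{definition}

Since $\TV(p,q)\le\|\sqrt p-\sqrt q\|_2$, it follows from \eqref{eq:agree} that for independent datasets $S,S'$ from the same distribution,
\begin{equation}\label{eq:repl}
\Prob\big(Y_U(B(S))\ne Y_U(B(S'))\big)\le2\sqrt{2\Delta(B)}.
\end{equation}
By the Efron--Stein inequality \cite[Theorem 3.1]{blm}, for any nonnegative vectors $q_i$ that depend only on $S^{-i}$,
\begin{equation}\label{eq:es}
\Delta(B)\le\sup_\mu\sum_i\E\big\|\sqrt{B(S)}-\sqrt{q_i}\big\|_2^2 .
\end{equation}

\section{Privacy via $I(W;Z_i)$ for Arbitrary Tasks}\label{sec:general}

In this section, we first show that both bounded ISMI and privacy lead to small instability after resampling. We then derive the general conversion.

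\subsection{Two Resampling Estimates}

\begin{lemma}\label{lem:resample}
Let $A$ use $n$ samples, let $0<\rho\le1/4$, and let $M\ge n\max\{4n^2/\rho^2,\,e^{8J(A)/\rho}\}$. Let $B$ draw $n$ of its $M$ samples with replacement and run $A$ on them. Then $\Delta(B)\le\rho$, and under every $\mu$ the output laws of $A$ and $B$ are within total variation distance $\rho^2$.
\end{lemma}

\begin{proof}
An index is drawn twice with probability at most $n^2/M\le\rho^2$, which gives the second claim.

Fix the $M$ samples and let $\pi_1,\dots,\pi_n$ be the drawn indices. The inputs $Z'_l$ of $A$ are i.i.d.\ from the empirical distribution, and $\pi_l\to Z'_l\to W$ is a Markov chain. Hence $\sum_lI(W;\pi_l)\le J(A)$. Put $p=n/M$ and $a_i(w)=\sum_l\Prob(\pi_l=i|W=w)$, so that $\sum_ia_i(w)=n$. The function $f(a)=a\log(a/p)-a+p$ is nonnegative, and convexity of relative entropy gives
\begin{equation}\label{eq:conv}
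\E\sum_if(a_i(W))\le\sum_lI(W;\pi_l)\le J(A).
\end{equation}
Let $q_i(w)=\Prob(W=w,\ i\text{ is not drawn})$, which does not depend on the $i$-th sample. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$,
\begin{align*}
\big\|\sqrt{B(S)}-\sqrt{q_i}\big\|_2^2&\le\E\big[\Prob(i\text{ is drawn}|W)^2\big]\\
&\le\E\big[a_i(W)\min\{1,a_i(W)\}\big].
\end{align*}
The indices with $a_i\le\sqrt p$ contribute at most $n\sqrt p$ in total. If $a>\sqrt p$, then $f(a)\ge\frac a4\log\frac1p$, because $\log\frac1p\ge4$. By \eqref{eq:es} and \eqref{eq:conv},
\begin{equation*}
\Delta(B)\le n\sqrt p+\frac{4J(A)}{\log(1/p)}\le\rho.\qedhere
\end{equation*}
\end{proof}

The second estimate is a version of the known fact that privacy implies replicability at quadratic cost \cite{stable}.

\begin{lemma}\label{lem:dp}
Let $A$ be $(1,\delta)$-DP on $n$ samples. Let $B$ receive $n$ groups of $g\ge2$ samples, pick one sample uniformly from each group, and run $A$. Then $A$ and $B$ have the same output law under every $\mu$, and $\Delta(B)\le2n\delta+6n/g$.
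\end{lemma}

\begin{proof}
The picked samples are i.i.d., which gives the first claim. Fix the dataset. Let $p$ and $q$ be the output laws given that sample $i$ is picked and is not picked, respectively. Then $q$ does not depend on sample $i$, and $B(S)=q+(p-q)/g$. Let $p'=\min\{p,eq\}$ and $b=q+(p'-q)/g$. Privacy gives $\|p-p'\|_1\le\delta$, so $\|\sqrt{B(S)}-\sqrt b\|_2^2\le\delta/g$. Also $|p'-q|\le(e-1)q$, so $\|\sqrt b-\sqrt q\|_2^2\le3/g^2$. Each of the $ng$ terms in \eqref{eq:es} is therefore at most $2\delta/g+6/g^2$.
\end{proof}

\subsection{The General Conversion}

\begin{theorem}\label{thm:general}
Suppose that $A$ solves a statistical task with confidence $0.99$ using $n$ samples. Then an $(\varepsilon,\delta)$-DP algorithm solves it with confidence $0.9$ using at most
$Cn^3e^{CJ(A)}\varepsilon^{-1}\log\frac1{\varepsilon\delta}$ samples.
\end{theorem}

\begin{proof}
Take $B$ from Lemma~\ref{lem:resample} with $\rho=10^{-6}$. Draw a seed $U$, and consider the one-element list $\Lambda(S)=\{Y_U(B(S))\}$. By \eqref{eq:repl} and Markov's inequality, except for a set of seeds of probability $0.012$, two independent datasets give the same list with probability at least $3/4$. For such a seed, some single output has probability at least $3/4$. Similarly, except for a set of seeds of probability $0.041$, the list lies in $\cG(\mu)$ with probability at least $3/4$. Now apply Lemma~\ref{lem:select} with $\beta=0.04$. Privacy holds for each seed, and hence for a random seed.
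\end{proof}

\begin{remark}
By \eqref{eq:J}, a non-vacuous ISMI bound on $n$ samples yields a private algorithm on $e^{O(n^2)}$ samples, for fixed privacy parameters. Section~\ref{sec:sep} shows that this is optimal.
\end{remark}

\section{Estimating the Mean in an Arbitrary Norm}\label{sec:mean}

Let $\cZ$ be a finite subset of the unit ball of a normed space, and let $\theta(\mu)\triangleq\E_{Z\sim\mu}[Z]$. An \emph{estimator} is an algorithm with outputs in this space. It \emph{has error $\alpha$} if $\E\|W-\theta(\mu)\|\le\alpha$ for every distribution $\mu$ on $\cZ$.

Identifying $z$ with the vector $(f(z))_{f\in\mathcal F}$ under the supremum norm gives the problem of answering a family $\mathcal F$ of bounded statistical queries. In particular, identifying $z$ with $\ell(\cdot,z)$ gives the problem of estimating the population risk uniformly over a hypothesis class.

\begin{theorem}\label{thm:main}
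Let $A$ be an estimator with error $\alpha$ on $n\ge2$ samples, and let $J=J(A)$. Then there is an $(\varepsilon,\delta)$-DP estimator on at most
\begin{equation*}
(n+J)^C\,\varepsilon^{-1}\log\frac1{\varepsilon\delta\beta}
\end{equation*}
samples whose output satisfies, for every $\mu$,
\begin{equation*}
\Prob\big(\|W-\theta(\mu)\|\le C\alpha\log(n+J)\big)\ge1-\beta .
\end{equation*}
The constant $C$ does not depend on $\cZ$ or on the norm.
\end{theorem}

The proof has three steps. We first show that the output can be recovered, up to a list, when any one sample is missing. We then amplify one missing sample to $t$ missing samples, using a number of samples that is linear in $t$ and without increasing the information bound. Finally, the blowing-up lemma shows that a fresh dataset is within distance $t$ of a dataset that produces one fixed accurate output. That output therefore appears in the lists of most datasets.

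\subsection{One Missing Sample}

Let $m\triangleq n^2$ and $\lambda\triangleq2(J+n^2\log m)$. Let $B$ take $m$ inputs and run $A$ on $n$ of them, drawn in random order without replacement. On i.i.d.\ inputs, $B$ has the same output law as $A$.

\begin{lemma}\label{lem:loo}
There are distributions $q_{i,s^{-i}}$ on $\cW$ such that
\begin{equation}\label{eq:loo}
D\big(B(s)\,\|\,q_{i,s^{-i}}\big)\le\lambda\quad\text{for all }s\in\cZ^m,\ i\le m.
\end{equation}
Moreover, if the inputs $X=(X_1,\dots,X_m)$ of $B$ are independent, not necessarily identically distributed, then $I(W;X)\le m\lambda$.
\end{lemma}

\begin{proof}
Fix $i$, the entries $s^{-i}$, and a distribution $\xi$ on $\cZ$. Let $\Pi=(\pi_1,\dots,\pi_n)$ be uniform on $\{1,\dots,m\}^n$. Put $Z'_l=s_{\pi_l}$ if $\pi_l\ne i$, and let $Z'_l$ be a fresh draw from $\xi$ otherwise. The $Z'_l$ are i.i.d., so the output $W'$ of $A$ on them satisfies
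\begin{align*}
\sum_lI(W';Z'_l|\Pi)&\le\sum_l\big(I(W';Z'_l)+H(\Pi)\big)\\
&\le J+n^2\log m=\lambda/2 .
\end{align*}
The entries of $\Pi$ are distinct with probability at least $1/2$. On this event, the experiment is a run of $B$ with $i$-th input $Z\sim\xi$ and index choice $\Pi$. Only the term with $\pi_l=i$ can then be nonzero, and it is the information about $Z$. In a run of $B$ the index choice is independent of $Z$, so $I(W;Z)\le I(W;Z|\Pi)\le\lambda$.

Since $\xi$ was arbitrary, the channel $s_i\mapsto B(s)$ has capacity at most $\lambda$. Every row of a finite channel has divergence at most the capacity from the capacity-achieving output distribution \cite[Theorem 4.5.1]{gallager}. This proves \eqref{eq:loo}. For independent inputs, the chain rule gives
\begin{equation*}
I(W;X)\le\sum_iI(W;X_i|X^{-i})\le m\lambda.\qedhere
\end{equation*}
\end{proof}

We next turn an estimate back into a sample. For each $w$, choose a distribution $\sigma_w$ on $\cZ$ whose mean is a point of the convex hull of $\cZ$ nearest to $w$. Let $G(s)$ be the law of $Z'\sim\sigma_W$, where $W\sim B(s)$. For every $\nu$ we have $\|\theta(\sigma_w)-\theta(\nu)\|\le2\|w-\theta(\nu)\|$. Hence, on inputs that are i.i.d.\ from $\nu$,
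\begin{equation}\label{eq:bias}
\|\E Z'-\theta(\nu)\|\le2\alpha .
\end{equation}
By data processing, \eqref{eq:loo} also holds for $G$, with suitable distributions $q'_{i,s^{-i}}$ on $\cZ$.

\subsection{Many Missing Samples}

A \emph{network} has layers $0,1,\dots,r$, each with $M$ nodes. The nodes in layer $0$ are \emph{leaves}, the other nodes are \emph{gates}, and the first node of layer $r$ is the \emph{root}. Each gate has $m$ input slots. Each slot is wired to a uniformly random node of the preceding layer, independently of all other slots.

Given a set $T$ of leaves, call a leaf \emph{erased} if it belongs to $T$. Call a gate erased if at least two of its slots are wired to erased nodes. The network is \emph{$t$-robust} if no set of at most $t$ leaves erases the root. A tree with this property would need $m^{\Omega(\log t)}$ leaves. Reusing nodes makes the number of leaves linear in $t$.

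\begin{lemma}\label{lem:net}
Let $t\ge1$, $0<\eta<1$ and $M\ge128\,m^{12}t/\eta^2$. For some $r\le1+\log_{3/2}t$, the network is $t$-robust with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $v_0=1$ and $v_{l+1}=\lceil3v_l/2\rceil$, and let $r$ be the first index with $v_r>t$. Consider the following exploration, starting from $V_0=\{\text{root}\}$. At step $l<r$ we have a set $V_l$ of $v_l$ gates in layer $r-l$, and we choose two slots of each. If these $2v_l$ slots reach at least $v_{l+1}$ distinct nodes, then $V_{l+1}$ consists of the first $v_{l+1}$ of them. Otherwise the exploration fails.

Record the choices as a sequence of pairs of slot numbers. There are at most $m^{2(v_0+\dots+v_l)}\le m^{6v_l}$ sequences up to and including step $l$. For a fixed sequence, $V_l$ is determined by the wiring of the gates in higher layers, so the $2v_l$ chosen slots have independent uniform endpoints. Failure at step $l$ requires more than $v_l/2$ of them to repeat an earlier endpoint. Since $v_l\le t$, this has probability at most $2^{2v_l}(2t/M)^{v_l/2}$. Thus some exploration fails with probability at most
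\begin{equation*}
\sum_{l<r}\Big(4m^6\sqrt{2t/M}\Big)^{v_l}\le\sum_{v\ge1}(\eta/2)^v\le\eta .
\end{equation*}
Suppose that no exploration fails and that $T$ erases the root. Always choose two slots wired to erased nodes. Then every node of every $V_l$ is erased, so $|T|\ge|V_r|>t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose the parameters in the following order:
\begin{gather*}
\log K_0=100(m\lambda+3),\qquad\kappa=\log(2K_0^2),\\
b=128\cdot10^4m^{15},\qquad t=\lceil b(\kappa+3)\rceil,\\
N=bt,\qquad M=N/m .
\end{gather*}
Take $r$ from Lemma~\ref{lem:net} with $\eta=1/(100m)$, and set $\log K=100\,rNm(\lambda+3)$. Then $N$ and $\log K$ are at most $(n+J)^C$, we have $r\le C\log(n+J)$, and
\begin{equation}\label{eq:t}
t\ge\sqrt{N(\kappa+3)} .
\end{equation}

\emph{Step 1: An auxiliary estimator.}
Take $m$ independent networks, and place $N$ samples at their leaves. Give each of the $rN$ gates $v$ an independent seed $U_v$. When the slots of $v$ carry the values $x\in\cZ^m$, the gate takes the value $Y_{U_v}(G(x))$. Let $X\in\cZ^m$ be the values of the $m$ roots. Using one more seed $U_0$, output $W=Y_{U_0}(B(X))$. Let $\omega$ denote all the wirings and seeds. Then $W$ is a deterministic function of $\omega$ and $S$.

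Fix $\mu$. In one network, let $\nu_j$ be the empirical distribution of the values in layer $j$. Given these values, the inputs of a gate in layer $j+1$ are i.i.d.\ from $\nu_j$. By \eqref{eq:bias}, $\|\E\theta(\nu_{j+1})-\E\theta(\nu_j)\|\le2\alpha$. The law $\mu'$ of the root, averaged over $\omega$ and $S$, therefore satisfies $\|\theta(\mu')-\theta(\mu)\|\le2r\alpha$. The $m$ roots are i.i.d.\ from $\mu'$, so
\begin{equation}\label{eq:acc}
\E\|W-\theta(\mu)\|\le(2r+1)\alpha .
\end{equation}

\emph{Step 2: A likely accurate output.}
Let $\omega'$ be $\omega$ without $U_0$, and let $Q$ be the law of $W$ given $\omega'$. Consider the following events.
\begin{enumerate}
\item[(a)] All $m$ networks are $t$-robust.
\item[(b)] For every gate $v$, with inputs $x$, and for every slot $i$, the value of $v$ lies in $\Lambda_{U_v,K}(q'_{i,x^{-i}})$.
\item[(c)] $W\in\Lambda_{U_0,K_0}(Q)$.
\item[(d)] $\|W-\theta(\mu)\|\le(20r+10)\alpha$.
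\end{enumerate}
Event (a) fails with probability at most $m\eta=0.01$. The seed of a gate is independent of its inputs, so by \eqref{eq:list} and a union bound, (b) fails with probability at most $rNm(\lambda+3)/\log K=0.01$. Given $\omega'$, the roots are functions of disjoint sets of samples and are independent. Lemma~\ref{lem:loo} then gives $\E D(B(X)\|Q)\le m\lambda$, so by \eqref{eq:list}, (c) fails with probability at most $0.01$. By \eqref{eq:acc}, (d) fails with probability at most $0.1$.

Call $\omega$ \emph{good} if, given $\omega$, all four events hold with probability at least $1/2$. By Markov's inequality, $\omega$ is good with probability at least $1/2$. The list in (c) does not depend on $S$ and has at most $K_0^2$ elements. For good $\omega$, there is therefore an output $w^*$ such that the set
\begin{equation*}
E^*=\{s\in\cZ^N:\text{(a)--(d) hold and }W=w^*\}
\end{equation*}
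satisfies $\mu^{\otimes N}(E^*)\ge1/(2K_0^2)=e^{-\kappa}$.

\emph{Step 3: Listing $w^*$ from fresh data.}
For $s'\in\cZ^N$, define a list $\Lambda_\omega(s')$ as follows. Consider every set $T$ of leaves that erases none of the roots. Give the leaves outside $T$ their values in $s'$, and visit the unerased gates layer by layer. At such a gate $v$, let $i$ be the slot wired to an erased node, or $i=1$ if there is none. The other slots already carry values $x^{-i}$. Branch over all values in $\Lambda_{U_v,K}(q'_{i,x^{-i}})$ for $v$. Each completed branch assigns values $X$ to the roots, and we put $Y_{U_0}(B(X))$ in the list. This procedure does not use $\mu$, and
\begin{equation}\label{eq:size}
|\Lambda_\omega(s')|\le2^NK^{2rN}.
\end{equation}

Suppose that $s'$ differs from some $s\in E^*$ on a set $T$ of at most $t$ leaves. By (a), $T$ erases no root. By (b) and induction over the layers, one branch gives every unerased gate the value it has on input $s$. Hence $w^*\in\Lambda_\omega(s')$. It follows from \eqref{eq:blow} and \eqref{eq:t} that for good $\omega$ and a fresh dataset $S'\sim\mu^{\otimes N}$,
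\begin{equation}\label{eq:stable}
\Prob\big(w^*\in\Lambda_\omega(S')\big)\ge0.95 .
\end{equation}

\emph{Step 4: Private selection.}
Draw $\lceil\log_2(2/\beta)\rceil$ independent copies of $\omega$ and fix them. With probability at least $1-\beta/2$, one of them is good. Define a list $\Lambda$ on $N+n$ samples as follows. Take the union of the lists $\Lambda_\omega$ on the first $N$ samples. Run $A$ on the last $n$ samples to obtain $\widetilde W$, and keep only the elements within distance $(20r+20)\alpha$ of $\widetilde W$.

With probability at least $0.9$, we have $\|\widetilde W-\theta(\mu)\|\le10\alpha$. In that case $w^*$ is not discarded, by (d), and $\Lambda$ lies in the ball $\cG$ of radius $(20r+30)\alpha$ around $\theta(\mu)$. Together with \eqref{eq:stable}, this verifies both conditions of Lemma~\ref{lem:select}, which we apply with $\beta/2$. By \eqref{eq:size}, the list size $L$ satisfies $\log L\le(n+J)^C+C\log(1/\beta)$. This gives the stated number of samples and completes the proof. \hfill$\square$

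\subsection{Equivalence of the Sample Complexities}

Let $N_{\rm ISMI}(\alpha)$ be the least $n\ge2$ for which some estimator $A$ on $n$ samples has error $\alpha$ and $\Gamma(A)\le1/10$. Let $N_{\rm DP}(\alpha)$ be the least $n$ for which some $(1,\alpha^2/(32n))$-DP estimator on $n$ samples has error $\alpha$.

\begin{corollary}\label{cor:equiv}
For every $\cZ$, every norm, and $0<\alpha\le1/2$,
\begin{align*}
N_{\rm DP}\big(C\alpha\log N_{\rm ISMI}(\alpha)\big)&\le N_{\rm ISMI}(\alpha)^C\log(1/\alpha),\\
N_{\rm ISMI}(2\alpha)&\le C\,N_{\rm DP}(\alpha)^2/\alpha^2 .
\end{align*}
\end{corollary}

\begin{proof}
Let $n=N_{\rm ISMI}(\alpha)$, so that $J\le n^2$ by \eqref{eq:J}. Let $n'=\lfloor n^{C'}\log(1/\alpha)\rfloor$ for a large constant $C'$. Theorem~\ref{thm:main} with $\varepsilon=1$, $\beta=\alpha$ and $\delta=\alpha^2/(32n')$ uses at most $n'$ samples. Projecting its output onto the convex hull of $\cZ$ at most doubles the error and caps it at $2$. This proves the first inequality.

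For the second, let $n=N_{\rm DP}(\alpha)$. Lemma~\ref{lem:dp} with $g=\lceil96n/\alpha^2\rceil$ gives an estimator with error $\alpha$ and instability at most $\alpha^2/8$. We now pass from replicability to $3/e$ nats of information, a step that also appears in \cite{notso}. Run this estimator on two independent datasets with a common seed $U$. Output the common value if the runs agree, and the zero vector otherwise. By \eqref{eq:repl}, the error is at most $2\alpha$. Given $U$, let $p$ be the output law of one run. The final output then has entropy at most $\sum_wp(w)^2\log p(w)^{-2}+1/e\le3/e$. Thus $I(W;S)\le I(W;S|U)\le3/e$, and Lemma~\ref{lem:bzv} gives $\Gamma\le1/10$, since $2ng\ge192$.
\end{proof}

\begin{remark}
Combining the two directions, an estimator with a non-vacuous ISMI bound can be replaced by one that reveals at most $3/e$ nats about its \emph{entire} dataset. The cost is $\mathrm{poly}(n,1/\alpha)$ samples and a factor $O(\log n)$ in the error.
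\end{remark}

\section{A Learning Problem with an Exponential Gap}\label{sec:sep}

The proof of Theorem~\ref{thm:main} turns an estimate back into a sample. A classifier cannot always be used in this way, and we now show that the conclusion can then fail. Consider a class of functions from $\mathcal X$ to $\mathcal Y$ under the zero-one loss. The learner may output any function from $\mathcal X$ to $\mathcal Y$. An output is acceptable if its risk exceeds the least risk in the class by at most $1/10$. All distributions on $\mathcal X\times\mathcal Y$ are allowed.

\begin{theorem}\label{thm:sep}
For every integer $d\ge8$, there is a finite class with the following properties.
\begin{enumerate}
\item An algorithm on $n_0\le C$ samples learns it with confidence $0.99$, and has $I(W;S)\le C\log d$ under every $\mu$.
\item Every $(1,\frac1{200n})$-DP algorithm on $n$ samples that learns it with confidence $0.9$ has $n\ge c\sqrt d$.
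\item Every algorithm $A$ on $n$ samples that learns it with confidence $0.9$ has $J(A)+\log(2n)\ge c\log d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $k=\log d$. If the algorithm in part 1 receives $n$ samples and ignores all but $n_0$, then $\Gamma\le C\sqrt k/n$. By part 3 and \eqref{eq:J}, an ISMI bound of $1/10$ therefore takes $\Theta(\sqrt k)$ samples. In the same way, making the bound of \cite{xu} at most $1/10$ takes $\Theta(k)$ samples. By part 2 and Theorem~\ref{thm:general}, privacy takes $e^{\Theta(k)}$ samples.
\end{remark}

\subsection{Construction}

The target is a table of keys. Any one key decodes the binary labels, as in the traitor tracing constructions of \cite{dnrrv}. Any two samples with binary labels share a key, but no key needs to be shared by many samples. Malformed inputs are labeled with the name of the target, a device used in \cite{daniely}.

Let $\mathcal K=\mathbb F_2^d$ be the set of keys, and let $\mathcal E=\{1,\dots,d\}^2$ be the set of cells. The \emph{cross} of $i$ consists of the cells that have a coordinate equal to $i$. An input $x\in\mathcal X$ consists of an index $i$ and, for each cell $e$, two disjoint sets $x_e^0,x_e^1\subseteq\mathcal K$. Both sets are singletons when $e$ is in the cross of $i$. The label set is $\mathcal Y=\{0,1\}\cup\mathcal K^{\mathcal E}$. For each table $\phi\in\mathcal K^{\mathcal E}$, the class contains the function
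\begin{equation*}
c_\phi(x)=\begin{cases}y,&\text{if $y\in\{0,1\}$ and $\phi_e\in x_e^y$ for all $e$},\\ \phi,&\text{if there is no such $y$}.\end{cases}
\end{equation*}
For a cell $e$ and a key $a$, let $h_{e,a}(x)=1$ if $a\in x_e^1$, and $h_{e,a}(x)=0$ otherwise. Then $h_{e,\phi_e}$ agrees with $c_\phi$ wherever $c_\phi$ is binary.

\subsection{A Learner with Small Information}

We prove part 1. From two samples $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$, with indices $i$ and $j$, form a candidate $g(z,\tilde z)$ as follows. If $y=\tilde y=\phi$ is a table, the candidate is $c_\phi$. If both labels are binary and $x_e^y=\tilde x_e^{\tilde y}=\{a\}$ for $e=(i,j)$, the candidate is $h_{e,a}$. Otherwise it is a fixed default function.

Given either sample, the candidate has at most $d+1$ possible values. For independent samples, Lemma~\ref{lem:bzv} gives $I(g;Z)+I(g;\widetilde Z)\le H(g)$. Hence, under every $\mu$,
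\begin{equation}\label{eq:pair}
H(g)\le H(g|Z)+H(g|\widetilde Z)\le2\log(d+1).
\end{equation}

Let $c_\phi$ have the least risk in the class. Let $p_1$ be the probability that it predicts correctly and the label is binary, and let $p_2$ be the probability that it predicts correctly and the label is $\phi$. If $p_2\ge1/40$, then $g=c_\phi$ with probability at least $1/1600$. If $p_2<1/40\le p_1$, then with probability at least $1/1600$ the candidate is some $h_{e,\phi_e}$, whose excess risk is at most $p_2$. If both are below $1/40$, every function has excess risk at most $1/20$.

The learner forms candidates from a sufficiently large constant number $q$ of disjoint pairs, and selects the best on a validation set of sufficiently large constant size. By Hoeffding's inequality, its excess risk is at most $1/10$ with probability at least $0.99$. By \eqref{eq:pair}, $I(W;S)\le H(W)\le2q\log(d+1)+\log q$.

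\subsection{Lower Bounds}

Define $\mu_\phi$ as follows. Draw the index $i$ and the label $y\in\{0,1\}$ uniformly, and then treat the cells independently. If $e$ is in the cross of $i$, let $x_e^y=\{\phi_e\}$, and let $x_e^{1-y}$ consist of a uniformly random different key. Otherwise, let $x_e^y$ be a uniformly random affine hyperplane through $\phi_e$, and let $x_e^{1-y}$ be its complement. The function $c_\phi$ has zero risk under $\mu_\phi$.

Let $\Phi$ be a uniformly random table. Averaged over $\Phi$, the input is independent of the label. Every fixed function $w$ therefore has $\E L_{\mu_\Phi}(w)\ge1/2$. The following bound on maximal correlation is proved in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:corr}
Let $S$ consist of $M\le d/8$ samples from $\mu_\Phi$. Then $\Var(\E[f(S)|\Phi])\le\frac12\Var(f(S))$ for every $f$.
\end{lemma}

Let $B$ be any algorithm on $M\le d/8$ samples. By Lemma~\ref{lem:corr} and the law of total variance, $\Var(f(S))\le2\,\E\Var(f(S)|\Phi)$. Apply this to $f=\sqrt{B(w|\cdot)}$ and sum over $w$. If $\widetilde S$ is a copy of $S$ independent of $(\Phi,S)$, we obtain
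\begin{equation*}
\E\big\|\sqrt{B(S)}-\sqrt{B(\widetilde S)}\big\|_2^2\le4\Delta(B).
\end{equation*}
An output drawn from $B(\widetilde S)$ is independent of $\Phi$, and so has expected risk at least $1/2$. Consequently, for $W\sim B(S)$,
\begin{equation}\label{eq:lower}
\E L_{\mu_\Phi}(W)\ge\tfrac12-2\sqrt{\Delta(B)} .
\end{equation}
The right side exceeds $0.21$ when $\Delta(B)\le0.02$. On the other hand, a learner with confidence $0.9$ has expected risk at most $0.19$ under each $\mu_\phi$.

For part 2, Lemma~\ref{lem:dp} with $g=600n$ gives $\Delta(B)\le0.02$ without changing the risk. By \eqref{eq:lower}, we must have $600n^2>d/8$.

For part 3, Lemma~\ref{lem:resample} with $\rho=0.02$ gives $\Delta(B)\le0.02$ and expected risk at most $0.2$. By \eqref{eq:lower}, we must have $\lceil10^4n^3e^{400J(A)}\rceil>d/8$. This completes the proof of Theorem~\ref{thm:sep}. \hfill$\square$

\section{Conclusions}

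We compared the ISMI bound with differential privacy by the number of samples needed to solve a problem under each requirement. For mean estimation in any norm, the two are polynomially equivalent, up to a logarithmic factor in the error. For general tasks, a non-vacuous ISMI bound on $n$ samples yields privacy on $e^{O(n^2)}$ samples, and multiclass classification shows that this cannot be improved.

The exponent in Theorem~\ref{thm:main} is large, and the conversion is not computationally efficient. We do not know whether its logarithmic loss in accuracy is necessary. The example in Section~\ref{sec:sep} uses a large label set. For binary classes, Theorem~\ref{thm:general} applies, but whether a polynomial conversion exists remains open.

\appendices
\section{Section~\ref{sec:pre} Details}\label{app:pre}

\subsection{Proof of Lemma~\ref{lem:race}}
The variables $U_y/p(y)$ are independent exponentials with rates $p(y)$. Hence $Y=Y_U(p)$ has law $p$, and the minimum $\tau=U_Y/p(Y)$ is a standard exponential. For $y$ in both supports,
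\begin{align*}
\Prob\big(Y_U(p)=Y_U(q)=y\big)&=\Big(\sum_x\max\Big\{\frac{p(x)}{p(y)},\frac{q(x)}{q(y)}\Big\}\Big)^{-1}\\
&\ge\frac{\min\{p(y),q(y)\}}{1+\TV(p,q)} .
\end{align*}
Summing over $y$ gives \eqref{eq:agree}.

Next, $U_Y>Kq(Y)$ means that $\tau p(Y)/q(Y)>K$. We have $\E\log^+\tau\le1$. Also, $\E\log^+\frac{q(Y)}{p(Y)}\le1$, so $\E\log^+\frac{p(Y)}{q(Y)}\le D(p\|q)+1$. By Markov's inequality, this event has probability at most $(D(p\|q)+2)/\log K$. The set $\{y:U_y\le Kq(y)\}$ has expected size at most $K$, so it is discarded with probability at most $1/K\le1/\log K$. This proves \eqref{eq:list}.

\subsection{Proof of Lemma~\ref{lem:select}}
Compute the list on each of $R=\lceil C\varepsilon^{-1}\log\frac L{\varepsilon\delta\beta}\rceil$ disjoint blocks of $N$ samples. Let $n_w$ be the number of lists that contain $w$. Give weight $e^{\varepsilon n_w/3}$ to each $w$ with $n_w\ge1$, and weight $e^{\varepsilon R/6}$ to a symbol $\bot$. Sample in proportion to the weights, and replace $\bot$ by a fixed output.

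For privacy, fix the internal randomness of $\Lambda$. Let $u,u'$ be the weights for neighboring datasets, with totals $\bar u,\bar u'$. Only one list differs, so
\begin{equation*}
u(E)\le e^{\varepsilon/3}u'(E)+Le^{\varepsilon/3}
\end{equation*}
for every $E$, and likewise with $u$ and $u'$ exchanged. By the choice of $R$, we have $Le^{\varepsilon/3}\le\min\{\delta,\varepsilon/3\}\,\bar u$. Thus $\bar u'\le e^{2\varepsilon/3}\bar u$, and $u(E)/\bar u\le e^\varepsilon u'(E)/\bar u'+\delta$.

For accuracy, Hoeffding's inequality shows that with probability at least $1-2e^{-R/72}$, at least $2R/3$ lists contain $w^*$ and at least $2R/3$ lists lie in $\cG$. Every $w$ with $n_w>R/2$ then lies in $\cG$. All other outcomes, including $\bot$, have total probability at most $(RL+1)e^{-\varepsilon R/18}$. The two failure probabilities sum to at most $\beta$ when $C$ is large.

\section{Section~\ref{sec:sep} Details}\label{app:sep}

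We prove Lemma~\ref{lem:corr} by tensorization of maximal correlation, as in \cite{wits}. The two conditional expectation operators between centered functions of $\Phi$ and of $S$ are adjoint. It therefore suffices to show that $\E[\E[g(\Phi)|S]^2]\le\frac12\E[g^2]$ whenever $\E g=0$.

Let $\Omega$ consist of the $M$ indices and labels. It is independent of $\Phi$. Let $S_e$ be the part of the dataset at cell $e$. Given $\Omega$, the pairs $(\Phi_e,S_e)$ are independent. Let $\rho_e\le1$ be the maximal correlation of this pair given $\Omega$.

Suppose that $e$ lies in none of the $M$ sampled crosses, which has probability at least $1-2M/d\ge3/4$. Given $S_e$, the key $\Phi_e$ is then uniform on an affine subspace with at least $2^{d-M}\ge4$ points. Let $\Phi'_e$ be an independent draw from this subspace. It equals $\Phi_e$ with probability at most $1/4$. Otherwise, by affine symmetry, $(\Phi_e,\Phi'_e)$ is a uniform pair of distinct keys, and a centered function $h$ has nonpositive correlation across such a pair. Hence
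\begin{equation*}
\E\big[\E[h(\Phi_e)|S_e]^2\big]=\E[h(\Phi_e)h(\Phi'_e)]\le\tfrac14\E[h^2].
\end{equation*}
It follows that $\E_\Omega[\rho_e^2]\le1/2$ for every cell $e$.

Write $g=\sum_{F\ne\emptyset}g_F$ for the orthogonal decomposition of $g$, in which $g_F$ depends only on the cells in $F$ and is centered in each of them. Given $\Omega$, the function $\E[g_F|S]$ depends only on $(S_e)_{e\in F}$ and is centered in each of these variables. These functions are therefore orthogonal, and
\begin{equation*}
\E\big[\E[g|S]^2\big]\le\sum_{F\ne\emptyset}\E[g_F^2]\;\E_\Omega\prod_{e\in F}\rho_e^2\le\tfrac12\E[g^2].
\end{equation*}

\begin{thebibliography}{99}
\bibitem{russo} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.
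\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006; C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' in \emph{Proc. EUROCRYPT}, 2006.
\bibitem{dfhprr} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{bzv} Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~1, 2020.
\bibitem{bassily} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff, ``Learners that use little information,'' in \emph{Proc. ALT}, 2018.
\bibitem{livnimoran} R.~Livni and S.~Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{Proc. NeurIPS}, 2020.
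\bibitem{pradeep} A.~Pradeep, I.~Nachum, and M.~Gastpar, ``Finite Littlestone dimension implies finite information complexity,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{zoo} S.~Moran, H.~Schefler, and J.~Shafer, ``The Bayesian stability zoo,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{stable} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell, ``Stability is stable: Connections between replicability, privacy, and adaptive generalization,'' in \emph{Proc. STOC}, 2023.
\bibitem{kalavasis} A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas, ``Statistical indistinguishability of learning algorithms,'' in \emph{Proc. ICML}, 2023.
\bibitem{livni} R.~Livni, ``Information theoretic lower bounds for information theoretic upper bounds,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{attias} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing,'' in \emph{Proc. ICML}, 2024.
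\bibitem{notso} ``Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities,'' arXiv:2612.46744.
\bibitem{fs} V.~Feldman and T.~Steinke, ``Calibrating noise to variance in adaptive data analysis,'' in \emph{Proc. COLT}, 2018.
\bibitem{blanc} G.~Blanc, ``Subsampling suffices for adaptive data analysis,'' in \emph{Proc. STOC}, 2023.
\bibitem{sbw} J.~A. Soloff, R.~F. Barber, and R.~Willett, ``Bagging provides assumption-free stability,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{valiant} L.~G. Valiant, ``Short monotone formulae for the majority function,'' \emph{J. Algorithms}, vol.~5, no.~3, 1984.
\bibitem{hmp} S.~Hoory, A.~Magen, and T.~Pitassi, ``Monotone circuits for the majority function,'' in \emph{Proc. APPROX-RANDOM}, 2006.
\bibitem{gkm} B.~Ghazi, R.~Kumar, and P.~Manurangsi, ``Differentially private clustering: Tight approximation ratios,'' in \emph{Proc. NeurIPS}, 2020.
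\bibitem{ggkm} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi, ``Sample-efficient proper PAC learning with approximate differential privacy,'' in \emph{Proc. STOC}, 2021.
\bibitem{privpac} ``The sample complexity of private PAC learning,'' arXiv:2612.50950.
\bibitem{li} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{angel} O.~Angel and Y.~Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv preprint, 2019.
\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986; ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol.~24, no.~2, 1996.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
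\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{dnrrv} C.~Dwork, M.~Naor, O.~Reingold, G.~N. Rothblum, and S.~Vadhan, ``On the complexity of differentially private data release,'' in \emph{Proc. STOC}, 2009.
\bibitem{daniely} A.~Daniely and S.~Shalev-Shwartz, ``Optimal learners for multiclass problems,'' in \emph{Proc. COLT}, 2014.
\bibitem{wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, 1975.
\end{thebibliography}

\end{document}
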